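# When is blind centrality ranking easier than topology inference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind centrality ranking orders the nodes of a hidden graph by eigenvector centrality, using only white noise filtered by the graph. It rests on the expectation that a ranking costs fewer samples than the graph itself. We determine when this is true for Gaussian signals on random graphs with $n$ nodes, mean degree $d$ and degree standard deviation $\Delta$. The filter is any nonnegative polynomial with positive constant and linear coefficients. The answer changes at $\Delta=\sqrt n$. Polynomially above this scale, ranking needs order $nd^2/\Delta^2$ samples, far fewer than edge recovery, and the spectral method attains this rate. Polynomially below it, the saving is at most logarithmic. There we find the sharp threshold, including its constant, and attain it with an algorithm that knows nothing about the filter. On Erdős–Rényi graphs there is no saving: every ranking is asymptotically uncorrelated with the truth until almost all edges can be recovered.

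## 1. Introduction

Many networks are known only through measurements at their nodes, such as opinions, prices or neural activity. An analyst who wants to know which nodes matter most has two options. One is to reconstruct the edges [6] and compute a centrality measure. The other, proposed by Roddenberry and Segarra [1], is to estimate the centrality ranking directly.

The case for the second option is that $n$ ranks should be cheaper to learn than the status of $\binom n2$ pairs. Guarantees for particular algorithms cannot settle this, since a comparison also needs lower bounds. This paper asks: *how many graph signals does the best possible ranking method need, and when is that fewer than the edges need?*

Consider a social network in which everyone has about $d$ contacts. Centralities differ there only because some people have about $\sqrt d$ more contacts than others. One might hope to detect this surplus by pooling weak evidence over all possible contacts. We show that pooling helps only when the degrees vary more than this, and we compute how much it helps.

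**Related work.** Sufficient sample sizes for ranking by an eigenvector of the sample covariance appear in [1, 2, 3]. He and Wai [4, 5] treat colored and low-rank inputs. These are the closest works, and we know of no earlier lower bound for the problem that applies to all methods. In graphical models, Hero and Rajaratnam [7] find hubs by counting large sample correlations, and [8] detects a few strongly separated hubs without estimating the graph. Shen and Kolaczyk [9] rank nodes from a noisy copy of the edges.

We borrow several ideas. Our algorithm combines the counts of [7] with a variant of the higher criticism threshold of Donoho and Jin [10], and uses their style of exponent calculation. One end of our threshold curve is the sparse detection boundary of [11, 12]. Kannan and Vempala [13] showed that nonlinear row sums can pass a $\sqrt n$ barrier for planted rows in a matrix with independent entries. Lower bounds that isolate one row of a covariance matrix appear in [14]. All-or-nothing edge recovery from independent edge weights is studied in [15]. Our setting differs in that every node already has many edges, the ranking depends on small differences between nodes, and the filter couples all the observations.

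**Contributions.** Write $d=n^{\alpha+o(1)}$, $\Delta=n^{\delta+o(1)}$ and $N_0=d^2\log n/(2\gamma_1^2)$, where $\gamma_1$ is the normalized linear coefficient of the filter. First, for $\delta<1/2$, we find the best achievable Spearman correlation and an explicit threshold $r_*N_0$ (Theorem 1). Second, we compute the limiting correlation of the spectral method and prove that it is rate-optimal for $\delta>1/2$ (Theorem 2). Third, we compare these results with edge recovery (Theorem 3).

| Task | Samples needed |
|---|---|
| Recovering the edges | $(1-\alpha)N_0$, sharp |
| Ranking, Erdős–Rényi graphs | $(1-\alpha)N_0$, sharp |
| Ranking, $\delta<1/2$ and $\Delta\ll d/\sqrt{\log n}$ | $r_*N_0$, sharp |
| Ranking, $\delta>1/2$ | order $nd^2/\Delta^2$ |

## 2. Notation and background

Limits are taken as $n\to\infty$. We write $\|\cdot\|$ for Euclidean and operator norms, and $O_F$ for a bound in Frobenius norm. The variable $Z$ is standard normal, with density $\varphi$ and upper tail $Q$. The letter $\eta$ denotes a small positive constant that may change.

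For Gaussian laws whose covariance eigenvalues are bounded away from $0$ and $\infty$, the Kullback–Leibler (KL) divergence is $O(\|m-m'\|^2+\|\Sigma-\Sigma'\|_F^2)$. If a change of conditional law has KL divergence $o_P(1)$, then the joint law moves by $o(1)$ in total variation. We call such a change *negligible*.

**Random graphs.** Let $x_1,\dots,x_n$ be i.i.d. from a fixed bounded, atomless law with mean $0$ and variance $1$. Put $\theta_i=1+\sigma x_i$, where $\sigma=\sigma_n\ge0$ is small enough that $\theta_i\in[1/2,3/2]$. Given $x$, the edges are independent and the adjacency matrix satisfies
$$\mathbb P(A_{ij}=1\mid x)=p\,\theta_i\theta_j,\qquad p=d/n,\quad i\ne j.$$
This is a Chung–Lu model, and $\sigma=0$ gives the Erdős–Rényi graph. The degrees $D_i$ have standard deviation asymptotic to $\Delta=\sqrt{d+\sigma^2d^2}$. We assume
$$\frac d{\log n}\to\infty,\qquad \frac{\log d}{\log n}\to\alpha<1,\qquad \frac{\log\Delta}{\log n}\to\delta,\qquad \frac{\sigma d}{\Delta}\to\omega, \tag{1}$$
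and that $\sigma$ converges. Set $\varepsilon=\Delta/d$ and $s=2\delta-\alpha\in[0,\alpha]$.

**Graph signals and graph filters.** Let $M=A/d$. Fix a polynomial $h(t)=\sum_k\gamma_kt^k$ with all $\gamma_k\ge0$ and $\gamma_0,\gamma_1>0$. By rescaling, take $\gamma_0=1$. We observe $N\to\infty$ independent signals
$$y_k=h(M)w_k,\qquad w_k\sim\mathcal N(0,I). \tag{2}$$
They are the columns of a matrix $Y$ with rows $Y_1,\dots,Y_n$. Their covariance is $C=f(M)$, where $f=h^2=\sum_kf_kt^k$. In particular, $f_1=2\gamma_1$ and $f_2=\gamma_1^2+2\gamma_2$.

**Graph spectra.** By [16, Theorem 5.2], independent edges with probabilities $O(d/n)$ and $d\ge\log n$ satisfy $\|A-\mathbb EA\|=O(\sqrt d)$ with probability $1-o(1)$. Apply this given $x$, together with a Chernoff bound. For a constant $c_0$, the event
$$\mathcal G=\Big\{\max_iD_i\le3d,\ \ \|M-\theta\theta^\top/n\|\le c_0d^{-1/2}\Big\} \tag{3}$$
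has probability $1-o(1)$.

Let $\lambda$ be the top eigenvalue of $M$. Its nonnegative unit eigenvector $u$ is the eigenvector centrality. Put $v=\theta/\|\theta\|$. On $\mathcal G$, the Weyl and Davis–Kahan inequalities give $\lambda=\|\theta\|^2/n+O(d^{-1/2})$ and $\|u-v\|=O(d^{-1/2})$, and all other eigenvalues are $O(d^{-1/2})$. Thus $\lambda=1+O(\varepsilon)$ and $\|u-\mathbf 1/\sqrt n\|=O(\varepsilon)$. Moreover, $C$ has bounded condition number, and its top eigengap is bounded below.

For any fixed Lipschitz function $\psi$ on $[-\eta,3]$, it follows that
$$\psi(M)=\psi(0)I+\big(\psi(\|\theta\|^2/n)-\psi(0)\big)vv^\top+O(d^{-1/2}). \tag{4}$$
So, for $0$–$1$ vectors $a,a'$ with at most $3d$ ones,
$$a^\top\psi(M)a'=\psi(0)\,a^\top a'+O(\sqrt d+d^2/n). \tag{5}$$
The columns of $M$ have norm $O(d^{-1/2})$. This fact, and (5) applied to columns of $A$, give
$$C_{ii}=1+\frac{f_2D_i}{d^2}+O(d^{-3/2}+n^{-1}),\qquad \max_{j\ne i}|C_{ij}|=O(1/d),\qquad \sum_{j\neq i}C_{ij}^2=O(1/d). \tag{6}$$

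**Rankings.** Let $R_i\in\{1/n,\dots,1\}$ be the normalized rank of $u_i$ in increasing order, with ties broken at random. An estimated ranking $\widehat R$ has Spearman correlation
$$\rho=\frac{12}n\sum_i\big(\widehat R_i-\tfrac12\big)\big(R_i-\tfrac12\big)+O(1/n). \tag{7}$$
Put $\xi_i=(D_i-d)/\Delta$. Let $F$ be the continuous distribution function of $\xi=\omega x_1+\sqrt{1-\omega^2}\,Z$.

**Lemma 1.** *The empirical law of $(\xi_i)$ converges to $F$. There is an increasing affine map $\ell$, depending on $(x,A)$, with $n^{-1}\sum_i(\ell(u_i)-\xi_i)^2\to0$. Consequently $n^{-1}\sum_i|R_i-F(\xi_i)|\to0$. All limits are in probability.*

*Proof.* Given $x$, the degree $D_i$ has mean $d\theta_i+O_P(d/\sqrt n)$ and variance $(1+o_P(1))d\theta_i$. Two degrees share only one summand, and $\omega<1$ forces $\sigma\to0$. By the central limit theorem, $(\xi_1,\xi_2)$ converges to two independent copies of $\xi$. Exchangeability gives the first claim.

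If $\sigma$ has a positive limit, take $\ell(t)=(\|\theta\|t-1)/\sigma$. Then both $\ell(u_i)$ and $\xi_i$ equal $x_i+o_P(1)$ in mean square over $i$.

If $\sigma\to0$, put $\bar{\mathbf 1}=\mathbf 1/\sqrt n$. The unit vectors $u,v,\bar{\mathbf 1}$ are within $O(\varepsilon)$ of each other, so $v^\top(u-\bar{\mathbf 1})=O(\varepsilon^2)$. By (3), $\lambda u=M\bar{\mathbf 1}+O(\varepsilon^2)$. Since $(M\bar{\mathbf 1})_i=D_i/(d\sqrt n)$, the map $\ell(t)=(\lambda\sqrt n\,t-1)/\varepsilon$ works. The last claim follows from the continuity of $F$. ∎

For $\kappa\in[0,\infty]$, let $\Psi(\kappa)$ be the Spearman correlation of the pair
$$\Big(\xi,\ \frac{\sqrt\kappa\,\xi+Z'}{\sqrt{1+\kappa}}\Big),$$
where $Z'$ is an independent standard normal. Thus $\Psi(0)=0$ and $\Psi(\infty)=1$. Suppose that, after an increasing affine change of some node scores, the empirical law of $(\xi_i,\text{score}_i)$ converges in probability to the law of this pair. Then Lemma 1 gives $\rho\to\Psi(\kappa)$ in probability.

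## 3. Blind ranking methods

**Problem 1.** *Given the signals (2), determine the largest achievable correlation $\rho$ and a method that achieves it.*

In our lower bounds, a method may be randomized, may have unlimited running time, and may know $d$, $\sigma$, $h$ and the law of $x_1$.

The answer involves three limits, which we assume exist in $[0,\infty]$:
$$r=\lim\frac N{N_0},\qquad \kappa_{\rm e}=\lim\frac{f_2^2N\Delta^2}{2d^4},\qquad \kappa_{\rm s}=\lim\Big(h(1)-\frac1{h(1)}\Big)^2\frac{N\Delta^2}{nd^2}. \tag{8}$$
A single edge has signal strength $\mu=f_1\sqrt N/d$, so $\mu^2=2(N/N_0)\log n$.

Let $\widehat C=YY^\top/N$. The *spectral method* of [1] ranks by the leading eigenvector $\widehat u$ of $\widehat C$, oriented so that $\mathbf 1^\top\widehat u\ge0$. The *energy method* ranks by $\widehat C_{ii}$. For our third method, let $G_\tau(\nu)$ be the probability that a Student variable with $N-1$ degrees of freedom and noncentrality $\nu$ exceeds $\tau$.

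> **Algorithm 1: Ranking by counting correlations**
>
> 1. For $i\ne j$, compute $\hat c_{ij}=\widehat C_{ij}/(\widehat C_{ii}\widehat C_{jj})^{1/2}$ and $t_{ij}=\sqrt{N-1}\,\hat c_{ij}/(1-\hat c_{ij}^2)^{1/2}$.
> 2. For each integer $1\le\tau\le2\sqrt{\log n}$, let $T_i(\tau)=|\{j\neq i:t_{ij}>\tau\}|$, with average $\overline T(\tau)$ over $i$. Set
> $$\mathrm{HC}(\tau)=\frac{\big(\overline T(\tau)-(n-1)G_\tau(0)\big)_+}{\sqrt{\overline T(\tau)+\log n}}.$$
> 3. Let $\hat\tau$ be the lower median of $\{\tau:\mathrm{HC}(\tau)\ge\frac12\max\mathrm{HC}\}$.
> 4. Rank the nodes by $T_i(\hat\tau)$.

The algorithm uses none of $d,\sigma,h$. The next lemma shows that its counts are approximately an affine function of the degrees, even when most counted pairs are not edges.

**Lemma 2.** *Let $0<r<\infty$.*

*(a) Uniformly for $\tau,|\nu|=O(\sqrt{\log n})$, we have $G_\tau(\nu)\sim Q(\tau-\nu)$, $1-G_\tau(\nu)\sim Q(\nu-\tau)$ and $G'_\tau(\nu)\sim\varphi(\tau-\nu)$.*

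*(b) Fix $\sqrt{1-\alpha}<y_-\le y_+<\sqrt r$. The number of non-edges with $t_{ij}>y_-\sqrt{2\log n}$, plus the number of edges with $t_{ij}\le y_+\sqrt{2\log n}$, is $O_P(n+\Delta^2+n^{1-\eta}d)$.*

*(c) Let $\delta<1/2$. There is a deterministic $\nu_0=O(p\sqrt{\log n})$ for which the following holds. Put $g_0=G_\tau(\nu_0)$, $g_1=G_\tau(\nu_0+\mu)$ and $V_\tau=ng_0+dg_1(1-g_1)$. Uniformly over the thresholds of Algorithm 1,*
$$\frac1n\sum_i\big|T_i(\tau)-(n-1)g_0-D_i(g_1-g_0)\big|=O_P\big(\sqrt{V_\tau\log n}+\log n\big). \tag{9}$$

*Proof.* (a) We have $G_\tau(\nu)=\mathbb EQ(\tau\zeta-\nu)$, where $(N-1)\zeta^2\sim\chi^2_{N-1}$. For any fixed $k$, we have $|\zeta-1|=O(\sqrt{\log n/N})=O(1/d)$ outside an event of probability $n^{-k}$. Such a perturbation changes the logarithms of the Gaussian tails and density by $O(\log n/d)=o(1)$. Taking $k$ large proves (a).

For the other parts, fix $(x,A)\in\mathcal G$. Given $Y_i$, Gaussian regression shows that $t_{ij}$ is a Student variable with noncentrality
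$$\nu_{ij}=\frac{\|Y_i\|\,C_{ij}/C_{ii}}{(C_{jj}-C_{ij}^2/C_{ii})^{1/2}}=\|Y_i\|\,C_{ij}\,(1+O(1/d)).$$
By (6), $\mathbb E\sum_{j\ne i}(\nu_{ij}-\sqrt NC_{ij})^2=O((1+N/d^2)/d)=o(1)$.

Let $P(t)=f(t)-1-f_1t$. All but one eigenvalue of $P(M)$ are $O(1/d)$. Hence
$$\|P(M)-P(1)\mathbf 1\mathbf 1^\top/n\|_F^2=O(n/d^2+\varepsilon^2).$$
Set $\nu_0=\sqrt NP(1)/n$, $e_{ij}=\nu_{ij}-\nu_0-\mu A_{ij}$ and $e_i=(\sum_{j\ne i}e_{ij}^2)^{1/2}$. Then
$$\frac1n\sum_i\mathbb E\,e_i^2=O\big((1+\Delta^2/n)\log n\big). \tag{10}$$

(b) For fixed $\eta'>0$, (10) bounds the expected number of pairs with $|e_{ij}|>\eta'\sqrt{\log n}$ by $O(n+\Delta^2)$. For small $\eta'$, part (a) bounds the conditional error probability of every other pair by $pn^{-\eta}$ for a non-edge, and by $n^{-\eta}$ for an edge. Summing proves (b).

(c) We have $G_\tau'(\nu)=\operatorname{Cov}(Z,\mathbf 1\{Z+\nu>\tau\zeta\})\le\sqrt{G_\tau(1-G_\tau)}$ and $|G''_\tau|\le1$. Taylor's formula and Cauchy–Schwarz therefore give, for every $\tau$,
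$$\sum_{j\ne i}|G_\tau(\nu_{ij})-g_{A_{ij}}|\le\sqrt{3V_\tau}\,e_i+e_i^2 .$$
By (10), the conditional means of the counts satisfy (9).

For the fluctuations we use a standard Gebelein-type inequality [17]. If standard Gaussian vectors $U_j$ are jointly Gaussian with $\operatorname{Cov}(U_j,U_k)=\Gamma_{jk}I$, then
$$\operatorname{Var}\sum_j\psi_j(U_j)\le\|\Gamma\|\sum_j\operatorname{Var}\psi_j(U_j).$$
Indeed, the Hermite components of degree $m\ge1$ are coupled through the entrywise power $\Gamma^{\circ m}$, whose norm is at most $\|\Gamma\|$ by Schur's inequality.

Given $Y_i$, this applies to the other rows after standardization. Here $\|\Gamma\|=O(1)$, since $C$ is well conditioned. Thus $\operatorname{Var}(T_i(\tau)\mid Y_i)=O(V_\tau+e_i^2)$. There are $O(\sqrt{\log n})$ thresholds. By Markov's inequality, the fluctuations averaged over $i$ are $O_P((\log n)^{1/4}\sqrt{V_\tau+\log n})$ simultaneously for all of them. This proves (9). ∎

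For the lower bounds, we reveal all of the graph except node 1. Let $M'$ and $\theta'$ be obtained by deleting that node, and put $\mathcal F=(x_2,\dots,x_n,M')$. Let $a\in\{0,1\}^{n-1}$ indicate its neighbors. Estimates (4) and (5) hold for $M'$, with $v'=\theta'/\|\theta'\|$, on the event
$$\{\|M'-\theta'\theta'^\top/n\|\le c_0d^{-1/2}\}\supseteq\mathcal G.$$
This event depends only on $\mathcal F$, and we work on it. Define
$$K(t)=\frac{f(t)-1}{t\sqrt{f(t)}},\qquad\text{so that}\quad K(0)=f_1,\quad K(1)=h(1)-1/h(1).$$

**Lemma 3.** *Let $r<\infty$. Up to $o(1)$ in total variation of the law of $(x,A,Y)$, the matrix $Y$ can be generated from $\mathcal F$, independent randomness, and three observations that are independent given $(x,A)$:*
$$X=\frac{f_2\sigma\sqrt{N/2}}d\,x_1+Z,\qquad z\sim\mathcal N\Big(\frac{\sqrt N}dK(M')a,\ I\Big),\qquad W\sim\mathcal N(0,I+E_a)^{\otimes(N-1)}. \tag{11}$$
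*If $D_1\le3d$, then $E_a$ is a fixed finite linear combination of matrices $d^{-2}\psi(M')aa^\top\tilde\psi(M')$ with $\psi,\tilde\psi$ Lipschitz. Otherwise $E_a=0$. In particular, $\|E_a\|_F=O(1/d)$.*

*Proof.* Put $b=a/d$, so that $\|b\|=O(d^{-1/2})$ on $\mathcal G$. Expand $f(M)$ to second order in $b$, using the block form
$$M=\begin{pmatrix}0&b^\top\\ b&M'\end{pmatrix}.$$
The first coordinate of a signal has variance $1+f_2\theta_1/d+O_P(d^{-3/2}+n^{-1})$, by (6). The regression vector of the other coordinates on the first is
$$\sum_{k\ge1}f_kM'^{\,k-1}b+O(d^{-3/2}),$$
and their residual covariance is
$$f(M')+\sum_{j,k\ge0}(f_{j+k+2}-f_{j+1}f_{k+1})M'^{\,j}bb^\top M'^{\,k}+O_F(d^{-3/2}).$$
Dropping the three remainders costs KL divergence $O_P(N(d^{-3}+n^{-2}))=o_P(1)$.

The direction of $Y_1$ is uniform. Rotate $\mathbb R^N$ so that it becomes the first axis, and multiply the block of remaining rows on the left by $f(M')^{-1/2}$. The resulting columns are independent, and their law does not depend on that direction. The first has law $\mathcal N(\|Y_1\|K(M')b,I+E_a)$, and the others form $W$. Replacing the first by $z$ is negligible, because it costs
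$$O\big((\|Y_1\|-\sqrt N)^2/d+d^{-2}\big)=O_P(\log n/d).$$

Finally, $\|Y_1\|=(1+f_2\theta_1/d)^{1/2}\chi_N$, and $\sqrt2\chi_N-\sqrt{2N}$ converges to $Z$ in total variation. Expanding the square root shows that $\sqrt2\|Y_1\|$ can be replaced by $X$ plus a known constant. ∎

Put $\overline F(t)=\mathbb EF(\omega t+\sqrt{1-\omega^2}Z)$. Call node 1 *$\kappa$-screened* if some pair $(Y^\circ,\mathcal F^\circ)$, generated from $\sqrt\kappa\,x_1+Z$ and independent randomness, satisfies
$$\mathbb E\Phi(Y,\mathcal F)=\mathbb E\Phi(Y^\circ,\mathcal F^\circ)+o(1),\qquad \mathbb E[\Phi(Y,\mathcal F)F(\xi_1)]=\mathbb E[\Phi(Y^\circ,\mathcal F^\circ)\overline F(x_1)]+o(1) \tag{12}$$
uniformly over $|\Phi|\le1$. Informally, the data then say no more about the node's rank than one noisy look at $x_1$.

**Lemma 4.** *If node 1 is $0$-screened, every method has $\rho\to0$ in probability. If it is $\kappa$-screened and $\omega=1$, every method has $\limsup\mathbb E\rho\le\Psi(\kappa)$.*

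*Proof.* Relabel the nodes at random before running the method. This preserves the law of $\rho$, makes the nodes exchangeable, and makes $\widehat R_1$ uniform on $\{1/n,\dots,1\}$.

If $\kappa=0$, then (12) gives $\mathbb E[\Phi\cdot(F(\xi_1)-\frac12)]\to0$. Take
$$\Phi=(\widehat R_1-\tfrac12)(\widehat R_2-\tfrac12)\big(F(\xi_2-A_{12}/\Delta)-\tfrac12\big),$$
averaged over the method's randomness. This is a function of $(Y,\mathcal F)$. By (7) and Lemma 1, $\mathbb E\rho^2\to0$.

If $\omega=1$, then $\overline F=F$. So $\mathbb E\rho=12\,\mathbb E[R^\circ F(x_1)]-3+o(1)$, where $R^\circ$ is an asymptotically uniform randomized function of $U=\sqrt\kappa\,x_1+Z$. Gaussian shifts have monotone likelihood ratios, so $\mathbb E[F(x_1)\mid U]$ is nondecreasing in $U$. By the rearrangement inequality, the best uniform $R^\circ$ is the distribution function of $U$ evaluated at $U$. That choice gives $\Psi(\kappa)$. ∎

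## 4. Sample complexity analysis

Our main result concerns degree spreads below $\sqrt n$. Recall that $s=2\delta-\alpha$.

**Theorem 1.** *Let $\delta<1/2$ and define*
$$r_*=\begin{cases}\big(\sqrt{1-\alpha+s}-\sqrt s\big)^2,&3s<1-\alpha,\\[2pt] \frac12-\delta,&3s\ge1-\alpha.\end{cases} \tag{13}$$

*(a) If $r_*<r<\infty$, Algorithm 1 has $\rho\to1$ in probability.*

*(b) If $r<r_*$, every method has $\limsup\mathbb E\rho\le\Psi(\kappa_{\rm e})$, and the energy method has $\rho\to\Psi(\kappa_{\rm e})$ in probability. If also $\kappa_{\rm e}=0$, which holds whenever $\sigma^2\log n\to0$, every method has $\rho\to0$ in probability.*

*Proof of (a).* Define
$$S_\tau=dQ(\tau-\mu),\qquad B_\tau=nQ(\tau),\qquad H_\tau=S_\tau/\sqrt{S_\tau+B_\tau}.$$
The first two approximate the numbers of true and false neighbors counted at a node. We claim that, uniformly in $\tau$,
$$\mathrm{HC}(\tau)=(1+o_P(1))H_\tau+O_P\big(\sqrt{\log n}+d\log n/\sqrt n\big). \tag{14}$$

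Let $\overline D=(1+o_P(1))d$ be the average degree. Put $\Lambda^2=\overline T+\log n$ and $\Lambda_0^2=(n-1)g_0+\overline D(g_1-g_0)$. By Lemma 2(a), $\Lambda_0^2=(1+o_P(1))(S_\tau+B_\tau)$. By (9), $|\Lambda-\Lambda_0|=O_P(\sqrt{\log n})$, and hence $\Lambda_0/\Lambda=O_P(1)$. Also $g_0-G_\tau(0)=O(pQ(\tau)\log n)$. The numerator of HC is therefore
$$(1+o_P(1))S_\tau+O_P\big(pB_\tau\log n+\Lambda_0\sqrt{\log n}+\log n\big).$$
Divide by $\Lambda$, and use $|S_\tau/\Lambda-S_\tau/\Lambda_0|=O_P(\sqrt{\log n})$ and $B_\tau\le n$. This gives (14).

For $\tau=y\sqrt{2\log n}$, we have $S_\tau=n^{\alpha-(y-\sqrt r)_+^2+o(1)}$ and $B_\tau=n^{1-y^2+o(1)}$. We distinguish two cases.

*Case $s>0$.* Let $k=\min(\sqrt{r_*},\sqrt s)>0$ and $y=\sqrt{r_*}+k$. In both branches of (13),
$$y^2\le4/3,\qquad k^2\le s,\qquad 2\delta-1+y^2-2k^2=0.$$
Since $r>r_*$, we have $k_r:=(y-\sqrt r)_+<k$. At the integer nearest $y\sqrt{2\log n}$, the quantities $\varepsilon^2S_\tau$ and $\varepsilon^2S_\tau^2/B_\tau$ have exponents $s-k_r^2$ and $2\delta-1+y^2-2k_r^2$. Both are positive, so $\max_\tau H_\tau\ge n^\eta/\varepsilon$.

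Because $1/\varepsilon\ge\max(1,d/\sqrt n)$, the additive error in (14) is of smaller order. Thus $H_{\hat\tau}\ge n^\eta/(3\varepsilon)$ with probability $1-o(1)$. At this threshold,
$$\varepsilon S_{\hat\tau}\ge\tfrac13n^\eta\sqrt{S_{\hat\tau}+B_{\hat\tau}},\qquad S_{\hat\tau}+B_{\hat\tau}\ge1,\qquad \frac{g_1}{g_0}\ge\frac{g_1^2}{g_0}\ge(1-o(1))\frac{nH_{\hat\tau}^2}{d^2}\to\infty .$$
So $\Delta(g_1-g_0)\sim\varepsilon S_{\hat\tau}$, and this dominates the error in (9). An increasing affine image of $T_i(\hat\tau)$ therefore equals $\xi_i+o_P(1)$ on average over $i$. Hence $\rho\to1$.

*Case $s=0$.* Here $r>r_*=1-\alpha$. Let $\mathcal I=(\sqrt{1-\alpha},\min(\sqrt r,\sqrt2))$. We always have $H_\tau\le\sqrt d$. For $y$ in a compact subset of $\mathcal I$, we have $H_\tau\sim\sqrt d$. For thresholds with $y$ bounded away from $\mathcal I$, we have $H_\tau=o(\sqrt d)$. The additive error in (14) is $o_P(\sqrt d)$. It follows that $\hat\tau/\sqrt{2\log n}$ converges in probability to the midpoint of $\mathcal I$.

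At such thresholds, $g_1-g_0\to1$ and $V_{\hat\tau}\le dn^{-\eta}$. If $\alpha>0$, the error in (9) is $o_P(\sqrt d)$. If $\alpha=0$, Lemma 2(b) gives $n^{-1}\sum_i|T_i(\hat\tau)-D_i|=O_P(1)$. Both errors are $o_P(\Delta)$, so again $\rho\to1$.

*Proof of (b).* We first treat the energy method. Write $\widehat C_{ii}=C_{ii}(1+\sqrt{2/N}Z_i)$. Given $(x,A)\in\mathcal G$, each pair $(Z_i,Z_j)$ converges to independent standard normals, since $C_{ij}\to0$. By (6),
$$\sqrt{N/2}\,\big(\widehat C_{ii}-1-f_2/d\big)=\frac{f_2\sqrt{N/2}\,\Delta}{d^2}\,\xi_i+Z_i+o_P(1).$$
Pairwise asymptotic independence gives convergence of the empirical law, so $\rho\to\Psi(\kappa_{\rm e})$.

For the bound on all methods we may assume $\kappa_{\rm e}<\infty$. If $\kappa_{\rm e}>0$, then $\Delta^2\gtrsim d^2/\log n\gg d$, so $\omega=1$. By Lemma 4, it suffices to show that node 1 is $\kappa_{\rm e}$-screened. We start from (11).

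*Step 1: reduce $z$ to independent coordinates.* By (4), $K(M')=K_0+k\,v'v'^\top$, where $k=O(1)$ and $K_0=f_1I+O(d^{-1/2})$. Moreover,
$$v'^\top(a-p\theta')=p\sigma x_1\|\theta'\|+O_P(\sqrt p)=O_P(\Delta/\sqrt n).$$
In the rank-one part of the mean of $z$, replace $a$ by the known vector $p\theta'$. This costs $O_P(\Delta^2\log n/n)$, which is negligible since $\delta<1/2$.

Fix $r'\in(r,r_*)$ and put $\tilde\mu=\sqrt{2r'\log n}$. For large $n$, the matrix $\Gamma=\sqrt NK_0/(d\tilde\mu)$ is a contraction. Hence $z$ can be generated from
$$\tilde z\sim\mathcal N(\tilde\mu a,I)$$
by applying $\Gamma$, adding independent $\mathcal N(0,I-\Gamma^2)$ noise, and adding a known vector. We give the observer $\tilde z$.

*Step 2: bound the posterior overlap.* Given $(x,\mathcal F,X,\tilde z)$, the $a_j$ are independent Bernoulli variables with means
$$m_j=\frac{\pi_jL_j}{1-\pi_j+\pi_jL_j},\qquad \pi_j=p\theta_1\theta_j,\qquad L_j=e^{\tilde\mu\tilde z_j-\tilde\mu^2/2}.$$
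For $\beta\in(0,1]$, we have $m_j\le\min(1,2\pi_jL_j)\le(2\pi_jL_j)^\beta$. Therefore
$$\mathbb E[m_j^2\mid x]=\pi_j\,\mathbb E[m_j\mid x,a_j=1]\le\pi_j(2\pi_j)^\beta n^{\beta(1+\beta)r'}.$$
Differentiation shows that
$$r_*=\sup_{0<\beta\le1}\frac{(1-\alpha)\beta-s}{\beta(1+\beta)}=\sup_{0<\beta\le1}\Big(\frac{1-\alpha+s}{1+\beta}-\frac s\beta\Big).$$
Choose $\beta$ for which this expression exceeds $r'$. Since $\Delta^2/d=n^{s+o(1)}$, we obtain, uniformly over $\theta\in[1/2,3/2]^n$,
$$\sum_j\mathbb E[m_j^2\mid x]\le q:=n^{-\eta}d^2/\Delta^2\le n^{-\eta}d. \tag{15}$$

*Step 3: replace $W$ by white noise.* Given $a$, the KL divergence of $W$ from white noise can be of order $\log n$, so we must first average over the posterior. Let $\mathcal L_a$ be the density of $W$ relative to white noise, and let $\mathbb E_0$ denote expectation under white noise. Let $a,a'$ be independent draws from the posterior of Step 2. A Gaussian integral gives
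$$\mathbb E_0[\mathcal L_a\mathcal L_{a'}]=\det(I-E_aE_{a'})^{-(N-1)/2}.$$
Its logarithm is $\frac{N-1}2\operatorname{tr}(E_aE_{a'})+O(N/d^4)$. By (5) and the form of $E_a$,
$$|\operatorname{tr}(E_aE_{a'})|=O\big(d^{-4}(a^\top a'+\sqrt d+d^2/n)^2\big).$$
The trace vanishes unless $a^\top a'\le3d$. Hence
$$\big|\log\mathbb E_0[\mathcal L_a\mathcal L_{a'}]\big|\le b_n\,a^\top a'+o(1),\qquad b_n=O(\log n/d)\to0 .$$
Given only $(x,\mathcal F)$, the products $a_ja_j'$ are independent Bernoulli variables with means $\mathbb E[m_j^2\mid x]$. By (15), $\mathbb Ee^{b_na^\top a'}\le e^{2b_nq}\to1$. It follows that $\mathbb E|\mathbb E_0[\mathcal L_a\mathcal L_{a'}]-1|\to0$.

Write $\langle\cdot\rangle$ for the posterior average. For any $\psi(a)\in[0,1]$,
$$\mathbb E\,\mathbb E_0\big\langle\psi(a)(\mathcal L_a-1)\big\rangle^2=\mathbb E\big[\psi(a)\psi(a')\big(\mathbb E_0[\mathcal L_a\mathcal L_{a'}]-1\big)\big]\to0 .$$
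Take $\psi=1$ and $\psi=F(\xi_1)$. By Cauchy–Schwarz, replacing $W$ by white noise changes both left sides of (12) by $o(1)$.

*Step 4: average over the degree.* By (15), $\sum_jm_j=d\theta_1+o_P(\sqrt d)$ and $\sum_jm_j(1-m_j)=(1+o_P(1))d\theta_1$. By the Berry–Esseen theorem, the posterior law of $(D_1-d\theta_1)/\sqrt{d\theta_1}$ is asymptotically standard normal. Thus
$$\mathbb E[F(\xi_1)\mid x,\mathcal F,X,\tilde z]=\overline F(x_1)+o_P(1).$$

*Step 5: remove the dependence of $\tilde z$ on $x_1$.* Given $x$, the coordinates $\tilde z_j$ are independent with densities $P_{\pi_j}$, where $P_\pi=(1-\pi)\varphi+\pi\varphi(\cdot-\tilde\mu)$. Under $P_\pi$, the posterior mean $m$ satisfies $m-\pi=\pi(1-\pi)(\varphi(\cdot-\tilde\mu)-\varphi)/P_\pi$. Consequently
$$\chi^2(P_{\theta_1\pi}\,\|\,P_\pi)=\frac{\sigma^2x_1^2\,\mathbb E_\pi(m-\pi)^2}{(1-\pi)^2}.$$
Sum this over $\pi=p\theta_j$, and apply (15) with $\theta_1=1$. Generating $\tilde z$ as if $\theta_1=1$ costs KL divergence $O(\sigma^2q)=O(n^{-\eta})$.

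Now only $X$ depends on $x_1$. Its coefficient tends to $\sqrt{\kappa_{\rm e}}$, since $N/d^3\to0$. This proves (12). ∎

When $\sigma^2\log n\to0$, the best correlation jumps from $0$ to $1$ at $N=r_*N_0$. For larger $\sigma$, signal energies carry some information earlier. Even then, $N=o(d^2)$ forces $\rho\to0$.

The curve (13) joins two familiar thresholds. At the smallest spread, $\delta=\alpha/2$, it equals $1-\alpha$, the edge threshold of Theorem 3 below. At the largest, $\delta=\alpha$, it is the Ingster–Donoho–Jin boundary [11, 12] for detecting $n^\alpha$ nonzero means among $n$.

### 4.1. Large degree spread and the spectral method

**Theorem 2.** *(a) For every $\delta$, if $N/n\to\infty$, the spectral method has $\rho\to\Psi(\kappa_{\rm s})$ in probability.*

*(b) Let $\delta\ge1/2$ and $N=o(d^2)$. If $\sigma\to0$, every method has $\limsup\mathbb E\rho\le\Psi(\kappa_{\rm s})$. If $\kappa_{\rm s}=0$, then for any $\sigma$, every method has $\rho\to0$ in probability.*

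*Proof.* (a) Work on $\mathcal G$. Gaussian sample covariances with $N\ge n$ satisfy $\|\widehat C-C\|=O_P(\|C\|\sqrt{n/N})$ [18]. The eigengap is bounded below, so first-order perturbation theory gives
$$\widehat u=u+(f(\lambda)I-C)^+\widehat Cu+O_P(n/N),$$
where $+$ denotes the pseudoinverse. In particular, $\|\widehat u-u\|=o_P(1)$. If $\sigma$ has a positive limit, then $\kappa_{\rm s}=\infty$ and the map $\ell$ of Lemma 1 has slope $O(\sqrt n)$. The claim follows in this case.

Now let $\sigma\to0$, and put $\Pi=I-uu^\top$. Given $A$, the matrix $\Pi Y$ is independent of $u^\top Y$. Hence
$$\Pi\widehat Cu=N^{-1}\|Y^\top u\|\,C^{1/2}\Pi g,$$
with $g\sim\mathcal N(0,I)$ independent of $(x,A)$. We have $\|Y^\top u\|^2=(1+o_P(1))Nf(1)$, and $C=I+o(1)$ on $u^\perp$. Therefore
$$K(1)\sqrt N\,\widehat u=K(1)\sqrt N\,u+g+o_P(\sqrt n).$$
Substitute $u_i=(1+\varepsilon\ell(u_i))/(\lambda\sqrt n)$. The coefficient of $\ell(u_i)$ tends to $\sqrt{\kappa_{\rm s}}$, and Lemma 1 completes the proof.

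(b) We may assume $\kappa_{\rm s}<\infty$, and we show that node 1 is $\kappa_{\rm s}$-screened. Since $\delta>\alpha/2$, we have $\omega=1$. So $F(\xi_1)$ may be replaced by $F(x_1)$, and only the joint law of the observations with $x_1$ matters.

Since $N=o(d^2)$, replacing $X$ and $W$ in (11) by pure noise is negligible. Let $\pi=p\theta_1\theta'$. We have $\|a-\pi\|=O_P(\sqrt d)$ and $v'^\top(a-\pi)=O_P(\sqrt p)$. By (4), $\|(K(M')-f_1I)(a-\pi)\|=O_P(1)$. After another negligible change,
$$z=\frac{\sqrt N}n\,\theta_1K(M')\theta'+\mu(a-\pi)+g,\qquad g\sim\mathcal N(0,I).$$

Given $x$, a coordinate of $\mu(a-\pi)+g$ has density $(1-\pi_j)\varphi(y)+\pi_j\varphi(y-\mu)$ at the point $w$, where $y=w+\mu\pi_j$. The derivative of this density in $\pi_j$ is
$$\big[\varphi(y-\mu)-\varphi(y)+\mu\varphi'(y)\big]+\mu\pi_j\big[\varphi'(y-\mu)-\varphi'(y)\big].$$
As $\mu\to0$, this is $O(\mu^2)$ in $L^2(dy/\varphi)$. The density is at least $\varphi(y)/2$, so its Fisher information is $O(\mu^4)$.

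Generating $\mu(a-\pi)+g$ as if $\theta_1=1$ therefore changes its law by squared Hellinger distance
$$O(np^2\sigma^2\mu^4)=O(\mu^4\Delta^2/n)=O(\mu^2)=o(1),$$
where we used $\kappa_{\rm s}<\infty$. What remains is a Gaussian shift in $x_1$, plus noise independent of $x_1$. The shift has squared coefficient $N\sigma^2\|K(M')\theta'\|^2/n^2$. By (4), this tends to $\kappa_{\rm s}$ if $\sigma\to0$ or $\kappa_{\rm s}=0$. Projecting on the direction of the shift gives a sufficient statistic, so (12) holds and Lemma 4 applies. ∎

For $\delta>1/2$, the condition $N=o(d^2)$ is automatic when $\kappa_{\rm s}<\infty$. The sample complexity is thus of order $nd^2/\Delta^2$. If also $\sigma\to0$, the spectral method attains the best limiting correlation at every positive multiple of this scale.

### 4.2. Edge recovery and Erdős–Rényi graphs

The benchmark for topology inference follows from a standard likelihood ratio argument. Let $\mathcal E$ be the true edge set.

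**Theorem 3.** *If $r<1-\alpha$, every estimate $\widehat{\mathcal E}$ with $\mathbb E|\widehat{\mathcal E}|=O(nd)$ has $\mathbb E|\widehat{\mathcal E}\cap\mathcal E|=o(nd)$. If $1-\alpha<r<\infty$, thresholding the $t_{ij}$ recovers $\mathcal E$ with $o_P(nd)$ errors.*

*Proof.* The second claim is Lemma 2(b). For the first, reveal $x$ and all pairs except $\{1,2\}$. Let $J$ be the adjacency matrix of that single edge, and let $M_0$ be $M$ with it removed. With probability $1-o(1)$, $M_0$ satisfies (3) with a larger constant. Then $\|M_0J\|_F=O(d^{-1/2})$, and so
$$E:=f(M_0)^{-1/2}f(M_0+J/d)f(M_0)^{-1/2}-I=f_1J/d+O_F(d^{-3/2}).$$
Let $L$ be the likelihood ratio of edge to non-edge. For fixed $\beta>0$,
$$\mathbb E_0L^{1+\beta}=\big[\det(I+E)^\beta\det(I-\beta E)\big]^{-N/2}=n^{\beta(1+\beta)r+o(1)}.$$
Choose $\beta,\eta>0$ with $(1+\beta)r<1-\alpha-\eta$. By Markov's inequality, $L\le n^{-\eta}/p$ with probability $1-o(1)$ when the edge is present. A change of measure gives
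$$\mathbb P\big(\{1,2\}\in\widehat{\mathcal E}\cap\mathcal E\big)\le o(p)+O(n^{-\eta})\,\mathbb P\big(\{1,2\}\in\widehat{\mathcal E}\big).$$
The same bound holds for every pair, and summing proves the claim. ∎

Theorems 1–3 show that ranking saves a polynomial factor over edge recovery exactly when $\delta>1/2$. When $\alpha/2<\delta<1/2$, there is a window $r_*<r<1-\alpha$ in which Algorithm 1 ranks almost perfectly, although no method can find a positive fraction of the edges. Setting $\sigma=0$ closes this window.

**Corollary 1.** *Consider an Erdős–Rényi graph satisfying (1), and let*
$$N_*=\frac{d^2\log(n/d)}{2\gamma_1^2}.$$
*If $N/N_*\to c<1$, every ranking has $\rho\to0$, and no estimate with $O(nd)$ edges finds a positive fraction of the true ones. If $N/N_*\to c\in(1,\infty)$, Algorithm 1 has $\rho\to1$, and the graph can be recovered with $o_P(nd)$ errors. For $N/n\to\infty$, the spectral method has*
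$$\rho\to\frac6\pi\arcsin\Big(\frac12\sqrt{\frac{\kappa_{\rm s}}{1+\kappa_{\rm s}}}\Big),\qquad \kappa_{\rm s}=\Big(h(1)-\frac1{h(1)}\Big)^2\lim\frac N{nd}.$$

*Proof.* Here $s=0$, $r_*=1-\alpha$ and $\xi$ is Gaussian. Apply Theorems 1–3 and the classical formula for the Spearman correlation of a bivariate normal. ∎

The experiments in [1] use $h(t)=1+t+\dots+t^4$, with $A$ normalized by its top eigenvalue rather than by $d$. For this polynomial, our threshold is $N_*=\frac12d^2\log(n/d)$. By contrast, the spectral ranking is asymptotically uncorrelated with the truth throughout $n\ll N\ll nd$, even though $\|\widehat u-u\|\to0$ there. Its transition occurs later than the optimal one by a factor of order $n/(d\log n)$.

## 5. Conclusions and future work

In this model, the benefit of ranking without learning the graph is governed by the spread of the degrees. Above $\sqrt n$ the benefit is polynomial, and the spectral method realizes it. Below $\sqrt n$ it is at most logarithmic, and the best methods count correlations or compare energies. For Erdős–Rényi graphs, ranking and edge recovery have the same sharp threshold.

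Two boundary cases are only partly resolved. At $\delta=1/2$, we determine the sample complexity up to a factor $n^{o(1)}$. For $\delta>1/2$ with non-vanishing $\sigma$, we determine its order but not the best correlation when $N\asymp n$. The analysis also leaves open heavy-tailed degrees, mean degrees $d=O(\log n)$, non-Gaussian inputs, and filters with $\gamma_0\gamma_1=0$.

## References

[1] T. M. Roddenberry and S. Segarra, "Blind inference of centrality rankings from graph signals," arXiv:1910.10846, 2019.

[2] T. M. Roddenberry and S. Segarra, "Blind inference of eigenvector centrality rankings," arXiv:2008.11330, 2020.

[3] T. M. Roddenberry and S. Segarra, "Blind estimation of eigenvector centrality from graph signals: Beyond low-pass filtering," arXiv:2005.00659, 2020.

[4] Y. He and H.-T. Wai, "Estimating centrality blindly from low-pass filtered graph signals," arXiv:1910.13137, 2019.

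[5] Y. He and H.-T. Wai, "Detecting central nodes from low-rank excited graph signals via structured factor analysis," arXiv:2109.13573, 2021.

[6] G. Mateos, S. Segarra, A. G. Marques, and A. Ribeiro, "Connecting the dots: Identifying network structure via graph signal processing," *IEEE Signal Process. Mag.*, vol. 36, 2019.

[7] A. Hero and B. Rajaratnam, "Hub discovery in partial correlation graphical models," arXiv:1109.6846, 2011.

[8] J. Á. Sánchez Gómez, W. Mo, J. Zhao, and Y. Liu, "Hub detection in Gaussian graphical models," arXiv:2505.23707, 2025.

[9] H. Shen and E. D. Kolaczyk, "Consistent identification of top-$K$ nodes in noisy networks," arXiv:2605.24734, 2026.

[10] D. Donoho and J. Jin, "Feature selection by higher criticism thresholding: Optimal phase diagram," arXiv:0812.2263, 2008.

[11] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, 1997.

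[12] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

[13] R. Kannan and S. Vempala, "Chi-squared amplification: Identifying hidden hubs," arXiv:1608.03643, 2016.

[14] T. T. Cai and H. H. Zhou, "Optimal rates of convergence for sparse covariance matrix estimation," *Ann. Statist.*, vol. 40, 2012.

[15] Z. Hou and J. Liu, "Recovery thresholds for hidden weighted sparse graphs," arXiv:2606.14335, 2026.

[16] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, 2015.

[17] M. Beśka and Z. Ciesielski, "Gebelein's inequality and its consequences," *Banach Center Publ.*, vol. 72, 2006.

[18] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.
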